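# On the Existence of Nash Equilibria in Generalized Games with Lipschitz, Eventually Compact Replies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider generalized games with vector losses whose strategy profiles form a closed convex subset of a Banach space. Suppose that $n$ rounds of an $L$-Lipschitz rule of weak best replies, with nonempty closed convex values, lead into a compact set. We prove that a weak Nash equilibrium exists if $L^{n-1}<2$. This condition is sharp up to the value of the constant, and for $n\ge4$ it is so even for unconstrained, strongly convex games on Hilbert balls. The main step is the construction of a Lipschitz self-map of Hilbert space with compact second iterate and no fixed point. As an application, the critical Lipschitz constant for the existence of fixed points of maps with compact $n$-th iterate, on closed convex subsets of $\ell_p$, $1\le p<\infty$, is $1+(c_p+o(1))/n$ with $\ln 2\le c_p<\infty$.

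*Keywords:* Generalized games, Nash equilibria, vector losses, best replies, Lipschitz maps, asymptotic fixed point theory.

## 1. Introduction

In a noncooperative game, each player $i\in I$ picks a strategy from a convex set $X_i$ so as to minimize a loss $f_i$ defined on $X=\prod_{i\in I}X_i$. The Nash equilibria are the fixed points of the best-reply map. They are classically obtained in one of two situations:

i) the replies are continuous and lie in a compact set, so that a theorem of Schauder–Kakutani type applies;

ii) the reply map is a contraction, so that Banach's theorem applies.

Tinh [14] developed the first approach for games with infinitely many players, moving constraints and losses ordered by a cone. His Theorem 3.11 admits noncompact strategy sets, but it requires a compact box which contains all strict improvements on its own points. Compactness must therefore be available after a single round of replies.

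We ask what happens if compactness appears only after $n$ rounds. For $L$-Lipschitz replies, the answer is governed by the size of $L^{n-1}$.

a) If $X$ is a closed convex subset of a Banach space, the reply rule has nonempty closed convex values and $L^{n-1}<2$, then a weak equilibrium exists (Theorem 3.2). This condition is void for $n=1$ and approaches that of ii) as $n\to\infty$.

b) There is a constant $\Lambda$ such that, for every $n\ge4$, some strongly convex game on Hilbert balls has compact replies after $n$ rounds, satisfies $L^{n-1}\le\Lambda$, and has no equilibrium (Theorem 3.4).

c) For self-maps of closed convex subsets of $\ell_p$, $1\le p<\infty$, the critical value of $L^n$ tends to a limit in $[2,\infty)$ (Corollary 3.10). We do not determine this limit.

The question is a quantitative form of the asymptotic fixed point conjecture. That conjecture asserts that a continuous self-map of a closed bounded convex subset of a Banach space has a fixed point if one of its iterates is compact; see the survey [12]. Following Browder [1], positive results were obtained under local compactness, condensing or differentiability assumptions [8, 10]. Horn [6] proposed an approach through a coincidence conjecture, to which Temur [13] has given a counterexample. Lin and Sternfeld [7] constructed fixed point free Lipschitz maps on noncompact convex sets, with no compactness requirement on the iterates.

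Our proof of b) gives a fixed point free map of the Hilbert ball which is globally Lipschitz and has compact second iterate. Thus the differentiability assumptions just mentioned cannot be replaced by a Lipschitz condition. We also mention Cauty's Lefschetz–Hopf theorem for maps with a compact iterate [2]. We have not examined that paper, and nothing below depends on it. Insofar as it is read as a proof of the general conjecture, it is incompatible with Theorem 3.4. We therefore give the construction in full, by explicit formulas.

Three ideas are borrowed. The proof of a) uses an implicit averaging familiar from the work of Goebel and Koter on rotative maps [5]. The proof of b) uses an equivariant map of Conner and Floyd [3] and the fan of triangles of [7].

Section 2 collects these tools. In Section 3 we prove the existence theorem and its sharpness, and we apply both to fixed points.

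## 2. Preliminaries

Let $Y$ be a real topological vector space and let $C\subsetneq Y$ be a convex cone with nonempty interior. We write $x\preceq y$ if $y-x\in C$, and $x\ll y$ if $y-x\in\operatorname{int}C$. Let $x\in A\subset Y$. Then $x\in\operatorname{Min}A$ means that $x\preceq y$ for all $y\in A$ with $y\preceq x$, and $x\in\operatorname{WMin}A$ means that no $y\in A$ satisfies $y\ll x$.

Let $X$ be a subset of a Banach space. A set-valued map $F:X\to X$ with nonempty values is called *$L$-Lipschitz* if
$$\operatorname{dist}(z,F(x'))\le L\|x-x'\|,\qquad \forall x,x'\in X,\ z\in F(x).$$
Such a map is lower semicontinuous (l.s.c.). We put $F^0(X)=X$ and $F^{j+1}(X)=\bigcup_{x\in F^j(X)}F(x)$.

**Proposition 2.1.** ([4]) *Let $Q$ be a nonempty compact convex subset of a normed space $E$ and let $z:Q\to E$ be continuous. Then $\|z(x)-x\|=\operatorname{dist}(z(x),Q)$ for some $x\in Q$.*

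**Proposition 2.2.** ([9]) *An l.s.c. map from a metric space to a Banach space, with nonempty closed convex values, has a continuous selection.*

The next lemma is a case of the parametric contraction principle for set-valued maps, cf. [11].

**Lemma 2.3.** *Let $X$ be a closed convex subset of a Banach space, and let $F:X\to X$ be $L$-Lipschitz with nonempty closed convex values. Let $Q\subset X$ be compact, $0<t<1$ and $tL<1$. Then there is a continuous $z:Q\to X$ with $z(x)\in F((1-t)x+tz(x))$ for all $x\in Q$.*

*Proof.* Put $G(x,z)=F((1-t)x+tz)$ and fix $c\in(tL,1)$. Let $z_0(x)=x$, let $z_1$ be a continuous selection of $F|_Q$, and take $R>\sup_Q\|z_1-z_0\|$.

Suppose that $z_m(x)\in G(x,z_{m-1}(x))$ and $\|z_m-z_{m-1}\|\le Rc^{m-1}$ on $Q$. Then $G(x,z_m(x))$ meets the open ball with center $z_m(x)$ and radius $Rc^m$. The closure of this intersection is convex and l.s.c. in $x$, so it has a continuous selection $z_{m+1}$. The maps $z_m$ converge uniformly to a map $z$, and
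$$\operatorname{dist}(z(x),G(x,z(x)))\le\|z(x)-z_{m+1}(x)\|+tL\|z_m(x)-z(x)\|\to0.\qquad∎$$

For real $s$ we write $[s]=\min\{1,\max\{0,s\}\}$. In a Euclidean space, $P_t$ denotes the nearest point projection onto the closed ball with center $0$ and radius $t\ge0$. The map $(t,y)\mapsto P_ty$ is Lipschitz, and $P_ty\ne y$ exactly when $|y|>t$.

Let $\omega$ be a primitive cube root of unity, and define $\rho(z_1,z_2)=(-z_1,\omega z_2)$ on $\mathbb C^2$. This is an isometry of order six which fixes only $0$.

**Proposition 2.4.** (cf. [3]) *There is a smooth null-homotopic map $\psi:S^3\to S^3$ which commutes with $\rho$.*

*Proof.* The normalization of $(z_1,z_2)\mapsto(z_1^3,\bar z_2^2)$ commutes with $\rho$ and has degree $-6$. Take a small closed 3-ball in $S^3$ whose six images under the powers of $\rho$ are disjoint. Change the map inside this ball so as to raise the degree by one, and transport the change to the other five balls by $\rho$. Since $\rho$ preserves orientation, the new map has degree zero, so it is null-homotopic. Finally, approximate it by a smooth map $\psi_1$ and normalize $\sum_{i=0}^5\rho^{-i}\psi_1\rho^i$. ∎

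Extend $\psi$ to $\mathbb C^2$ by $\psi(z)=[2|z|]\,\psi(z/|z|)$ and $\psi(0)=0$. Let $\rho$ act diagonally on $V=\mathbb C^2\times\mathbb C^2$, and put
$$\chi(z,z')=(\psi(z)+z'/8,\ z),\qquad U=\{(z,z'):\tfrac12\le|z|\le\tfrac32,\ |z'|\le2\}.$$
The Hénon-type map $\chi$ has the inverse $\pi(z,z')=(z',\,8z-8\psi(z'))$. Both maps are Lipschitz and commute with $\rho$. We have $\chi(U)\subset\operatorname{int}U$, and $0<|y|\le3$ for $y\in U$.

**Lemma 2.5.** *For every integer $N\ge1$ there are maps $\nu:V\to[0,N]$ and $T:V\times[0,N]\to V$, Lipschitz on bounded sets, such that*

i) *$\nu(\rho y)=\nu(y)$ and $\nu(\pi y)\ge\nu(y)-1$;*

ii) *if $\nu(y)>0$, then $y\in U$ and $\nu(\chi y)=\min\{N,\nu(y)+1\}$;*

iii) *$T(y,c)=y$ if $\nu(y)\ge c$;*

iv) *$\nu(T(y,c))\ge\max\{c,\nu(y)\}-4$.*

*Proof.* Put
$$\phi(y)=\frac{\operatorname{dist}(y,V\setminus U)}{\operatorname{dist}(y,V\setminus U)+\operatorname{dist}(y,\chi U)},\qquad \nu(y)=\sum_{a=0}^{N-1}\phi(\pi^ay).$$
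The function $\phi$ is $\rho$-invariant, vanishes outside $U$, and equals $1$ exactly on $\chi U$. Hence $\phi(\pi y)>0$ implies $\phi(y)=1$. This gives i) and ii). It also shows that $\{\nu\ge a\}=\chi^aU$ for the integers $1\le a\le N$.

A smooth null-homotopy of $\psi|_{S^3}$ yields a Lipschitz map $\Psi:\mathbb C^2\to S^3$ with $\Psi(z)=\psi(z)$ for $|z|\ge\frac12$. The map
$$S(z,z')=\big(\Psi(z')+P_{1/2}(z-\Psi(z')),\ P_2z'\big)$$
sends $V$ into $U$ and is the identity on $\chi U$. Put $S_a=\chi^aS\pi^a$ for $a\ge1$, and $S_a=\mathrm{id}$ for $a\le0$. For every integer $a\le N-1$ we then have $\nu(S_ay)\ge a$, and $S_ay=y$ whenever $\nu(y)\ge a+1$. Define
$$T(y,a+t)=S_{a-3}\big((1-t)S_{a-2}y+tS_{a-1}y\big),\qquad a=0,\dots,N-1,\quad 0\le t\le1.$$
The values at $t=0$ and $t=1$ are $S_{a-2}y$ and $S_{a-1}y$, so the pieces agree. If $\nu(y)\ge a+t$, all three maps in the formula fix $y$, which proves iii). In every case $\nu(T(y,a+t))\ge a-3\ge a+t-4$. Together with iii), this proves iv). ∎

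We call $\nu(y)$ the *depth* of $y$.

Now fix $1\le p<\infty$ and let $e_0,e_1,\dots$ be the unit vectors of $\ell_p$. Following [7], consider the fan of triangles
$$\Delta=\bigcup_{i\ge0}\operatorname{co}\{0,3e_i,3e_{i+1}\}.$$
We need a fixed point free map of $\Delta$ whose displacement is detected by finitely many functions.

**Lemma 2.6.** *There are a Lipschitz retraction $r:\ell_p\to\Delta$, a Lipschitz map $\tau:\Delta\to\Delta$, an integer $q\ge1$ and Lipschitz functions $h_0,\dots,h_{q-1}:\Delta\to[0,\infty)$ such that, for every $v\in\Delta$,*
$$\min_j h_j(v)\le1,\qquad h_j(v)+h_j(\tau v)\ge5\quad(0\le j<q).$$

*Proof.* For $u\in\ell_p$ put $\bar u_i=\max\{0,\,u_i-\sup_{|j-i|\ge2}|u_j|\}$. The support of $\bar u$ is contained in two consecutive indices, so $u\mapsto\bar u$ is Lipschitz from $\ell_p$ to $\ell_1$. We take $r(u)=\bar u/\max\{1,\|\bar u\|_1/3\}$.

For $0\le t\le3$ and $i\le s\le i+1$, write $\langle t,s\rangle=t\big((i+1-s)e_i+(s-i)e_{i+1}\big)$. Define
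$$\tau\langle t,s\rangle=\begin{cases}\langle 3-3t[s],\ 0\rangle,&0\le t\le1,\\ \langle 3-3(2-t)[s],\ s-[s]\rangle,&1\le t\le2,\\ \langle 3,\ s-[s]+(t-2)(1+[s])\rangle,&2\le t\le3.\end{cases}$$
The formulas agree at $t=1$ and $t=2$, and the value at $t=0$ does not depend on $s$.

On each triangle $t[s]$ is linear, and $t,s$ are Lipschitz on the part where $t\ge1$. The constants do not depend on the triangle. Hence $\tau$ is $M$-Lipschitz on all triangles for a single $M$. For $v,v'\in\Delta$, their coordinatewise minimum shares a triangle with each of them and is within $\|v-v'\|$ of each. So $\tau$ is $2M$-Lipschitz.

Consider the Lipschitz map $\lambda:\Delta\to\mathbb R^4$,
$$\lambda(v)=\Big(v_0,\ \sum_{i\ge0}v_{3i+1},\ \sum_{i\ge0}v_{3i+2},\ \sum_{i\ge0}v_{3i+3}\Big).$$
We claim that $\lambda(\tau v)\ne\lambda(v)$. Suppose that equality holds at $v=\langle t,s\rangle$, and let $\tau v=\langle t',s'\rangle$ be as in the formula. Summing coordinates gives $t'=t$, which excludes $t=0$. In each line of the formula, $s'=0$ or $|s'-s|\le1$. Now $\lambda$ records $v_0$ and is injective on vectors supported in three given consecutive indices. Therefore $s'=s$. In the first two lines this forces $s=0$, so $t'=3\ne t$. In the third line $t=t'=3$, so $s'=s+1$. The claim follows.

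The function $|\lambda(\tau\langle t,s\rangle)-\lambda\langle t,s\rangle|$ is continuous, and it is 3-periodic in $s$ for $s\ge2$. It is thus bounded below by some $5\delta>0$. Choose a finite $\delta$-net $\zeta_0,\dots,\zeta_{q-1}$ of $\lambda(\Delta)$ and put $h_j(v)=|\lambda(v)-\zeta_j|/\delta$. ∎

In what follows, the index of $h_j$ is read modulo $q$.

## 3. Nash Equilibria under Eventually Compact Replies and Applications

Let $\Omega=(X_i,\alpha_i,f_i)_{i\in I}$ be a generalized game in the sense of [14], with constraint maps $\alpha_i:X\to X_i$ and losses $f_i:X\to Y$. The profile obtained from $x$ by substituting $y_i$ for $x_i$ is denoted by $(x^i,y_i)$. The set of weak best replies to $x$ is
$$W(x)=\prod_{i\in I}\big\{y_i\in\alpha_i(x):\ f_i(x^i,y_i)\in\operatorname{WMin}f_i(x^i,\alpha_i(x))\big\}.$$
The set $B(x)$ is defined likewise, with Min in place of WMin.

**Definition 3.1.** *We say that*

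i) *$x$ is a weak Nash equilibrium if $x\in W(x)$, and a Nash equilibrium if $x\in B(x)$ (cf. [14, Definition 3.2]);*

ii) *a set-valued map $F:X\to X$ is a reply rule if it has nonempty closed convex values and $F(x)\subset W(x)$ for all $x$. The rule is efficient if $F(x)\subset B(x)$ for all $x$.*

We assume that $X$ is a nonempty closed convex subset of a Banach space. For closed convex subsets $X_i$ of Banach spaces, this holds when $I$ is finite. It also holds for arbitrary $I$, with the supremum norm, when the $X_i$ are uniformly bounded.

**Theorem 3.2.** *Suppose that $\Omega$ has a reply rule $F$ such that, for some $n\ge1$,*

i) *$F^n(X)$ is relatively compact;*

ii) *$F$ is $L$-Lipschitz and $L^{n-1}<2$.*

*Then $\Omega$ has a weak Nash equilibrium. If $F$ is efficient, then $\Omega$ has a Nash equilibrium.*

*Proof.* By enlarging $L$ subject to ii), we may assume that $L>1$ and that $F$ is also Lipschitz with a smaller constant. Then for all $z\in F(x)$ and $x'\in X$ there is $z'\in F(x')$ with $\|z-z'\|\le L\|x-x'\|$. Since
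$$(1-1/L)\sum_{j=1}^{n-1}L^j=L^{n-1}-1<1,$$
we can choose $0<t<1/L$ with $\vartheta:=(1-t)\sum_{j=1}^{n-1}L^j<1$. The closed convex hull $Q$ of $F^n(X)$ is a compact subset of $X$. Let $z:Q\to X$ be given by Lemma 2.3.

Fix $x\in Q$, and put $y_0=(1-t)x+tz(x)$ and $y_1=z(x)\in F(y_0)$. Choose successively $y_{j+1}\in F(y_j)$ with $\|y_{j+1}-y_j\|\le L\|y_j-y_{j-1}\|$. Then $y_n\in Q$ and $\|y_1-y_0\|=(1-t)\|z(x)-x\|$. Hence
$$\operatorname{dist}(z(x),Q)\le\|y_1-y_n\|\le\vartheta\|z(x)-x\|.$$
At the point given by Proposition 2.1, this forces $z(x)=x$. Thus $x\in F(x)$, which proves both assertions. ∎

For games without constraints, the Lipschitz constant can be read from the losses.

**Corollary 3.3.** *Let $I$ be finite, let each $X_i$ be a nonempty closed convex subset of a Hilbert space, and let $\alpha_i\equiv X_i$. Let $\xi\ne0$ be a continuous linear functional which is nonnegative on $C$. Assume that $y_i\mapsto\xi f_i(x^i,y_i)$ is differentiable, with gradient $G_i(x^i,y_i)$, and that*

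i) *$G_i(x^i,\cdot)$ is strongly monotone with constant $\sigma>0$;*

ii) *$\sum_i\|G_i(x^i,y_i)-G_i(x'^i,y_i)\|^2\le\beta^2\sum_i\|x_i-x_i'\|^2$ for all $x,x',y\in X$;*

iii) *$W^n(X)$ is relatively compact.*

*If $(\beta/\sigma)^{n-1}<2$, then $\Omega$ has a weak Nash equilibrium. If moreover $\xi>0$ on $C\setminus\{0\}$, then it has a Nash equilibrium.*

*Proof.* Let $b_i(x)$ be the unique minimizer of $\xi f_i(x^i,\cdot)$ on $X_i$. Since $\xi>0$ on $\operatorname{int}C$, the map $b=(b_i)$ is a reply rule. It is efficient if $\xi>0$ on $C\setminus\{0\}$. For $y=b(x)$ and $y'=b(x')$, the optimality conditions and i) give
$$\sigma\|y_i-y_i'\|^2\le\langle G_i(x'^i,y_i')-G_i(x^i,y_i'),\ y_i-y_i'\rangle.$$
By ii), $b$ is $(\beta/\sigma)$-Lipschitz, and Theorem 3.2 applies. ∎

Our main result shows that a bound on $L^{n-1}$ cannot be avoided.

**Theorem 3.4.**

i) *For $1\le p<\infty$ there is a Lipschitz map $\varphi$ from $\ell_p$ into its closed unit ball such that $\varphi^2(\ell_p)$ is relatively compact and $\varphi$ has no fixed point.*

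ii) *There is a constant $\Lambda$ with the following property. For every $n\ge4$, some game with $\lfloor n/2\rfloor$ players, real losses, no constraints and closed balls of $\ell_2$ as strategy sets satisfies conditions* i)–iii) *of Corollary 3.3 with $(\beta/\sigma)^{n-1}\le\Lambda$, and has no Nash equilibrium. Moreover, for some $\varepsilon>0$ depending on $n$, at every profile some player can lower his loss by at least $\varepsilon$.*

The proof consists of a construction and five lemmas. Take $r,\tau,q,h_j$ from Lemma 2.6, put
$$k=20q,\qquad N=2k+2,$$
and take $\nu,T$ from Lemma 2.5. Divide the nonnegative integers into the blocks $A_m=\{mk,\dots,mk+k-1\}$. For a sequence $y=(y_j)_{j\ge0}$ in $V$, put
$$J(y)=\{j:\ y_{j+1}\ne\pi y_j\},\qquad D_j(y)=\min_{0\le i\le k}\big(\nu(y_{j+i})+i\big),\qquad \Gamma_m(y)=\min_{j\in A_m}D_j(y).$$
We call the elements of $J(y)$ the *jumps* of $y$. Note that $D_j(y)\le\nu(y_j)$.

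Let $Z$ be the set of pairs $(y,u)$ of sequences with $y_j\in V$, $|y_j|\le3$ and $u_m\in\Delta$ for all $j,m\ge0$.

The idea is to repair $y$ so that it stays in $U$ and has no two jumps at distance $k$, and then to shift it by $k$ places and deepen it by $k$ levels. The repair may add jumps, at times taken from a timetable $(v_m)$ in $\Delta$. The noncompact variable $u$ stores this timetable. A second pass reads it back and finds nothing to repair. After that pass the sequence is so deep that the timetable is erased.

Given $(y,u)\in Z$, put $d_j=y_{j+1}-\pi y_j$ for $j\ge0$, and $d_j=0$ for $j<0$. We define $x_j\in V$ and $v_m\in\Delta$ recursively, starting from
$$x_0=T(y_0,k-7),\qquad v_0=u_0.$$
For $j\in A_m$, in increasing order, put
$$\begin{aligned}
\mu_j&=[2-h_j(v_m)],\qquad w_j=k\,[h_j(v_m)-2],\\
\epsilon_j&=\max\{0,\ \nu(y_j)-\nu(x_j),\ k+w_j-D_j(y),\ k-\nu(x_{j-k})\},\\
g_j&=[1-\epsilon_j]\,\big(d_j-P_{|d_{j-k}|+|d_{j+k}|}\,d_j\big),\\
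c_j&=\max\big\{\min\{\nu(\pi x_j),\nu(y_{j+1})\},\ (k-7)\mu_j\big\},\\
x_{j+1}&=T(\pi x_j+g_j,\ c_j).
\end{aligned}\tag{1}$$
The last entry of $\epsilon_j$ is omitted when $j<k$. At the end of the block, put
$$a_m=\Big[2k+1-\min_{j\in A_m}\min\{D_j(y),\nu(x_j)\}\Big],\qquad v_{m+1}=r\big((1-a_m)u_{m+1}+a_m\tau v_m\big).\tag{2}$$
Finally, define $\Phi(y,u)=(y^+,u^+)$ by
$$y_j^+=\rho\chi^kx_{j+k},\qquad u_m^+=[2k+2-\Gamma_m(y^+)]\,v_{m+1}.\tag{3}$$

For real $w\in[0,k]$, call the pair $(j,w)$ *safe* if $D_j(y)\ge k+w-1$ and $\nu(x_j)\ge k+w-2$. Since $g_j\ne0$ implies $\epsilon_j<1$, the definitions give
$$g_j\ne0\ \Rightarrow\ (j,w_j)\text{ is safe};\qquad j\in A_m,\ a_m<1\ \Rightarrow\ (j,k)\text{ is safe}.\tag{4}$$

**Lemma 3.5.** *For every $(y,u)\in Z$ the following hold.*

i) *If $g_j=0$, and either $\mu_j=0$ or $\nu(x_j)\ge k-6$, then $j\notin J(x)$.*

ii) *If $(j,w)$ is safe, then $\nu(x_{j+i})\ge k+w-i-6$ for all integers $0\le i\le w$.*

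iii) *$\nu(x_j)\ge2$ for all $j$.*

iv) *There is no $j$ with $j,\,j+k\in J(x)$.*

*Proof.* i) In both cases $c_j\le\nu(\pi x_j)$, so $x_{j+1}=T(\pi x_j,c_j)=\pi x_j$.

ii) The case $i=0$ is clear. Assume the estimate for $i$, where $i+1\le w$, and put $l=j+i$.

If $g_l=0$, then $\nu(x_l)\ge k-6$ and i) give $x_{l+1}=\pi x_l$. The depth drops by at most one, as required.

If $g_l\ne0$, then $\nu(x_l)>\nu(y_l)-1\ge k+w-i-2$. Also $\nu(y_{l+1})\ge k+w-i-2$. Hence $c_l\ge k+w-i-3$, and Lemma 2.5 iv) gives $\nu(x_{l+1})\ge k+w-(i+1)-6$.

iii) We have $\nu(x_0)\ge k-11$. If $\mu_j=1$, then $c_j\ge k-7$. If $g_j\ne0$, then $c_j\ge k-3$ by (4). In both cases $\nu(x_{j+1})\ge k-11$. In the remaining case $g_j=0$, so
$$\nu(x_{j+1})\ge\nu(\pi x_j)-4\ge\nu(x_j)-5.$$
Any $2q$ consecutive indices contain $q$ consecutive indices from one block. By Lemma 2.6, one of these has $\mu_j=1$. So the remaining case occurs at most $2q-1$ times in succession, and
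$$\nu(x_j)\ge k-11-5(2q-1)=10q-6\ge2.$$

iv) Let $j\in A_m$ and $j+k\in J(x)$. We show that $j\notin J(x)$.

Suppose that $g_{j+k}\ne0$. Then $|d_{j+k}|>|d_j|$, so $g_j=0$. Also $\epsilon_{j+k}<1$, so $\nu(x_j)>k-1$. Now apply i).

Suppose that $g_{j+k}=0$. By i), we have $\mu_{j+k}>0$ and $\nu(x_{j+k})<k-6$. By ii), the pair $(j,k)$ is not safe. So (4) gives $a_m=1$, and hence $v_{m+1}=\tau v_m$. Since $q$ divides $k$, the inequality $\mu_{j+k}>0$ means $h_j(\tau v_m)<2$. Thus $h_j(v_m)>3$, which gives $\mu_j=0$ and $w_j=k$. Using (4) again, we get $g_j=0$, and i) applies. ∎

Call $(y,u)\in Z$ *regular* if there is a sequence $(\bar v_m)$ in $\Delta$ such that

(R1) $\nu(y_j)\ge k+2$ for all $j$, and no two jumps of $y$ are at distance $k$;

(R2) $D_j(y)\ge k+k[h_j(\bar v_m)-2]$ whenever $j\in J(y)\cap A_m$;

(R3) $u_m=\bar v_m$ and $\bar v_{m+1}=\tau\bar v_m$ whenever $\Gamma_m(y)<2k+1$.

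**Lemma 3.6.** *For every $(y,u)\in Z$, the pair $\Phi(y,u)$ belongs to $Z$ and is regular.*

*Proof.* By Lemmas 2.5 and 3.5 iii),
$$\nu(y_j^+)=\min\{N,\nu(x_{j+k})+k\},\qquad D_j(y^+)\ge\min\{N,D_{j+k}(x)+k\}.\tag{5}$$
In particular $y_j^+\in U$. The set $\Delta$ is star-shaped about $0$, so $u_m^+\in\Delta$. Thus $\Phi(y,u)\in Z$.

The bijection $\rho\chi^k$ commutes with $\pi$, and therefore
$$j\in J(y^+)\iff j+k\in J(x).\tag{6}$$
So (R1) follows from Lemma 3.5 iii) and iv). We verify the other two conditions with $\bar v_m=v_{m+1}$.

Let $l\in J(x)$. We claim that $D_l(x)\ge w_l$. If $g_l=0$, then $\mu_l>0$ by Lemma 3.5 i), and so $w_l=0$. If $g_l\ne0$, then (4) and Lemma 3.5 ii) give $\nu(x_{l+i})+i\ge w_l$ for $i\le w_l$. For $i>w_l$ this inequality is trivial. The claim for $l=j+k$, together with (5) and (6), gives (R2).

Now let $\Gamma_m(y^+)<2k+1$. Then $u_m^+=v_{m+1}$ by (3). If $a_{m+1}<1$, then (4) and Lemma 3.5 ii) give $D_l(x)\ge2k-6$ for all $l\in A_{m+1}$. By (5), this implies $\Gamma_m(y^+)\ge N$, a contradiction. Hence $a_{m+1}=1$ and $v_{m+2}=\tau v_{m+1}$. This proves (R3). ∎

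**Lemma 3.7.** *If $(y,u)$ is regular, then $x=y$.*

*Proof.* We prove the following statement by induction on $m$:
$$x_j=y_j\ \text{ for } j\le mk,\qquad\text{and}\qquad v_m=\bar v_m\ \text{ if }\ \Gamma_m(y)<2k+1.$$
For $m=0$ it follows from (R1), (R3) and Lemma 2.5 iii).

Assume it for $m$. Let $j\in A_m$, and suppose that $x_l=y_l$ for all $l\le j$. We first check that $g_j=d_j$. This is clear if $d_j=0$. Otherwise $j\in J(y)$, so $d_{j-k}=d_{j+k}=0$. Moreover $D_j(y)\ge k+w_j$: this follows from (R2) if $\Gamma_m(y)<2k+1$, and from $w_j\le k$ otherwise. By (R1) we get $\epsilon_j=0$, so again $g_j=d_j$.

Thus $\pi x_j+g_j=y_{j+1}$. By (R1) we have $c_j\le\nu(y_{j+1})$, and therefore $x_{j+1}=y_{j+1}$. Running through the block gives $x_j=y_j$ for all $j\le(m+1)k$. It follows that $a_m=[2k+1-\Gamma_m(y)]$.

Suppose now that $\Gamma_{m+1}(y)<2k+1$, so that $u_{m+1}=\bar v_{m+1}$. If $a_m>0$, then $\Gamma_m(y)<2k+1$, and hence also $\tau v_m=\tau\bar v_m=\bar v_{m+1}$. Whether or not $a_m$ vanishes, (2) gives $v_{m+1}=\bar v_{m+1}$. ∎

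Group the coordinates of a pair $(y,u)$ as $\mathbf y_m=((y_j)_{j\in A_m},u_m)\in V^k\times\ell_p$. For $0<\theta<1$, let $E_\theta$ be the space of all such sequences with finite norm
$$\Big(\sum_{m\ge0}\theta^{mp}\|\mathbf y_m\|^p\Big)^{1/p}.$$
This space is isomorphic to $\ell_p$, and $Z$ is a bounded subset of it.

**Lemma 3.8.** *For some $\theta\in(0,1)$, the map $\Phi:Z\to Z$ is Lipschitz in the norm of $E_\theta$.*

*Proof.* Put $\mathbf s_m=((x_j)_{mk\le j\le mk+k},v_m)$. Formulas (1)–(3) show that

- $\mathbf s_0$ is a function of $\mathbf y_0,\mathbf y_1,\mathbf y_2$;
- for $m\ge1$, $\mathbf s_m$ is a function of $\mathbf s_{m-1},\mathbf y_{m-1},\dots,\mathbf y_{m+2}$;
- the $m$-th group of $\Phi(y,u)$ is a function of $\mathbf s_{m+1},\mathbf s_{m+2}$.

These three functions do not depend on $m$, because $q$ divides $k$. Each is a finite composition of maps which are Lipschitz on bounded sets. Their arguments stay in fixed bounded sets, since $x_j\in U$ and $v_m\in\Delta$. So they have a common Lipschitz constant $M\ge1$. Take $\theta=1/(2M)$.

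For two points of $Z$, put $\eta_m=\|\mathbf y_m-\mathbf y_m'\|$ and $\delta_m=\|\mathbf s_m-\mathbf s_m'\|$, with $\eta_{-1}=\delta_{-1}=0$. Then
$$\delta_m\le M\delta_{m-1}+M(\eta_{m-1}+\eta_m+\eta_{m+1}+\eta_{m+2}).$$
Both sequences are bounded, so their weighted norms are finite, and
$$\|\delta\|\le\tfrac12\|\delta\|+4M\theta^{-2}\|\eta\|.$$
Hence the distance between the two images under $\Phi$ is at most $2M\theta^{-2}\|\delta\|\le16M^2\theta^{-4}\|\eta\|$. ∎

**Lemma 3.9.** *Let $D\subset\ell_p$ be nonempty, closed and convex. Let $\varphi:D\to D$ be $L_0$-Lipschitz and fixed point free, with $\varphi^{n_0}(D)$ relatively compact. For $m\ge1$ put $L=L_0^{1/m}$ and $X=\prod_{i=1}^mL^iD$, with the $\ell_p$-sum norm. Then*
$$b(x_1,\dots,x_m)=\big(L\varphi(L^{-m}x_m),\ Lx_1,\dots,Lx_{m-1}\big)$$
*is an $L$-Lipschitz self-map of $X$ without fixed points, and $b^{mn_0}(X)$ is relatively compact.*

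*Proof.* Each component of $b$ is an $L$-Lipschitz function of one coordinate, and each coordinate is used once. So $b$ is $L$-Lipschitz. In the variables $z_i=L^{-i}x_i$, the map is
$$(z_1,\dots,z_m)\mapsto(\varphi(z_m),z_1,\dots,z_{m-1}).$$
A fixed point of this map would give one of $\varphi$, and its $m$-th iterate applies $\varphi$ to every coordinate. ∎

*Proof of Theorem 3.4.* i) Let $(y,u)\in\Phi(Z)$. By Lemmas 3.6 and 3.7, this pair is regular and $x=y$. By (R1) and (5), $\nu(y_j^+)=N$ for all $j$. Hence $\Gamma_m(y^+)=2k+2$, and $u^+=0$ by (3). Consequently
$$\Phi^2(Z)\subset U^{\mathbb N}\times\{0\},$$
and the set on the right is compact in $E_\theta$.

Suppose that $\Phi(y,u)=(y,u)$. Then the pair is regular and $x=y=y^+$. By (6), $j\in J(y)$ implies $j+k\in J(y)$. So (R1) forces $J(y)=\emptyset$. It follows that $y_k=\pi^ky_0$, and
$$y_0=\rho\chi^ky_k=\rho y_0.$$
Thus $y_0=0$. This is impossible, because $y_0\in U$.

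Applying $P_3$ to each $y_j$ and $r$ to each $u_m$ defines a Lipschitz retraction $R:E_\theta\to Z$. Choose $\theta$ as in Lemma 3.8. Then $\Phi\circ R$ is Lipschitz, has bounded range and has no fixed point, and its second iterate has relatively compact range. Transporting it to $\ell_p$ by an isomorphism and rescaling gives $\varphi$.

ii) Take $p=2$, let $D$ be the closed unit ball, and let $L_0>1$ be a Lipschitz constant of $\varphi$. Apply Lemma 3.9 with $n_0=2$ and $m=\lfloor n/2\rfloor\ge2$. Put
$$X_i=L^iD,\qquad f_i(x)=\tfrac12\|x_i-b_i(x)\|^2,\qquad Y=\mathbb R,\quad C=[0,\infty).$$
Since $b_i$ does not depend on $x_i$, we have $W(x)=\{b(x)\}$ and $G_i(x^i,y_i)=y_i-b_i(x)$. So conditions i) and ii) of Corollary 3.3 hold with $\sigma=1$ and $\beta=L$. Condition iii) holds because $n\ge2m$. As $n-1\le2m$, we obtain $L^{n-1}\le\Lambda:=L_0^2$. There is no equilibrium, since $b$ has no fixed point.

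Finally, suppose that $\|b(x)-x\|\to0$ along a sequence of profiles. Since $b$ is Lipschitz, also $\|b^n(x)-x\|\to0$. A subsequence then converges, and its limit is a fixed point of $b$, a contradiction. Therefore $\max_if_i$ is bounded below by some $\varepsilon>0$, while each player can reduce his own loss to zero. ∎

A single player with the constraint $\alpha(x)=\{\varphi(x)\}$ is in equilibrium exactly at the fixed points of $\varphi$. The two theorems thus have the following application.

**Corollary 3.10.** *Fix $1\le p<\infty$. For $n\ge2$, let $\Lambda_n$ be the infimum of the Lipschitz constants of all fixed point free maps $\varphi:D\to D$, where $D\subset\ell_p$ is nonempty, closed and convex and $\varphi^n(D)$ is relatively compact. Then*
$$2^{1/(n-1)}\le\Lambda_n<\infty,\qquad \lim_{n\to\infty}\Lambda_n^{\,n}=\inf_{n\ge2}\Lambda_n^{\,n}\in[2,\infty).$$
*In particular, $\Lambda_n=1+(c_p+o(1))/n$ for a constant $c_p\in[\ln2,\infty)$.*

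*Proof.* The lower bound follows from Theorem 3.2. The sequence $(\Lambda_n)$ is nonincreasing, and $\Lambda_2<\infty$ by Theorem 3.4. By Lemma 3.9, $\Lambda_{mn_0}\le\Lambda_{n_0}^{1/m}$. Hence, for fixed $n_0\ge2$ and $n\ge n_0$,
$$\Lambda_n^{\,n}\le\Lambda_{n_0}^{\,n/\lfloor n/n_0\rfloor}\longrightarrow\Lambda_{n_0}^{\,n_0}\qquad(n\to\infty).$$
So the upper limit of $\Lambda_n^{\,n}$ does not exceed its infimum. We take $c_p$ to be the logarithm of this infimum. ∎
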